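# Damping and Truncation Do Not Compound: Conjugate Gradient Normal Steps in Stochastic Sequential Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact sequential quadratic optimization methods for stochastic problems with deterministic equality constraints weaken the step toward feasibility twice. The conjugate gradient (CG) solve is truncated, and its output is multiplied by a small step size. Existing analyses multiply the two losses. It is shown here that they do not multiply. If $\rho$ is the worst-case residual factor of the truncated solve and $\alpha$ is the step size, then the worst-case linear rate for affine constraints is exactly $\max\{|1-\alpha|,\rho\}$. For nonlinear constraints, stochastic gradients, and diminishing step sizes, a single CG iteration is shown to give the same almost-sure convergence exponent for the constraint violation as an exact solve, whatever the conditioning. The sharp price in the root-mean-square constant is $(1-\rho^2)^{-1/2}$, which is the square root of the factor given by the best one-step estimate. These guarantees fail for other directions with the same residual norms.

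## 1 Introduction

The subject of this paper is the rate at which inexact sequential quadratic optimization (SQO) methods approach feasibility when they are applied to

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0,\qquad f(x)=\mathbb E[F(x,\omega)].$$

The function $c:\mathbb R^n\to\mathbb R^m$ and its Jacobian $J$ can be evaluated, while $\nabla f$ is available only through unbiased estimates.

The SISQO algorithm of Curtis, Robinson, and Zhou [4] takes steps $x_{k+1}=x_k+\alpha_k(v_k+u_k)$. Its *normal* direction $v_k$ approximately minimizes $\|c_k+J_kv\|$ and is computed in their implementation by truncated CG. This direction contains no sampling error. Nevertheless, it is multiplied by the small step size that the noise in the *tangential* direction $u_k$ demands. We ask the following question.

> *How much is lost by truncating a normal step that is going to be damped anyway?*

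The usual estimate suggests that much is lost. If $\|c+Jv\|\le\rho\|c\|$ and $\alpha\in(0,1]$, then

$$\|c+\alpha Jv\|\le\big(1-\alpha(1-\rho)\big)\|c\|. \tag{1}$$

For a CG direction, the best possible one-step estimate is

$$\|c+\alpha Jv\|\le\sqrt{1-\alpha(2-\alpha)(1-\rho^2)}\ \|c\|. \tag{2}$$

If $JJ^T$ has condition number $\kappa$ and one performs $t\ll\sqrt\kappa$ CG iterations, then $1-\rho$ can be as small as about $2t^2/\kappa$. Both estimates therefore promise progress equal to a product of two small numbers.

The analyses in [1, 4] and the recent complexity analysis of O'Neill and Tang [11] contain this product, since they treat $v_k$ through a Cauchy decrease condition. (The method in [11] gains feasibility in another way, by giving $v_k$ its own, larger step size.) Na and Mahoney [10] use a sketching solver on the whole Newton system and find that truncation inflates the limiting covariance.

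For affine constraints and $t=1$, the normal iteration is the relaxed Cauchy method of Raydan and Svaiter [12]. The upper bounds known to us for that method and its relatives are of the form (2); see [3, 9]. Haycroft, Pronzato, Wynn, and Zhigljavsky [8] study it as a dynamical system, and the slow orbits in our Theorem 1 extend one- and two-point orbits of the kind considered there.

### 1.1 Contributions

Our answer has four parts.

(i) For affine constraints and a constant step size, the worst-case rate is exactly $\max\{|1-\alpha|,\rho\}$, for every full-rank Jacobian and every $t$ (Theorem 1). Thus damping is free when $1-\rho\le\alpha\le1$, and truncation is free when $\alpha\le1-\rho$. For $\kappa=10^4$, $t=1$, and $\alpha=10^{-3}$, the rate is about $1-2\cdot10^{-4}$, whereas (2) gives $1-4\cdot10^{-7}$.

(ii) We determine how much the iteration amplifies errors, within a factor of three for all $\alpha\in(0,1]$ and exactly as $\alpha\to0$ (Theorem 2). The limit is $(1-\rho^2)^{-1/2}\approx\sqrt\kappa/(2t)$. Estimates (1) and (2) give $(1-\rho)^{-1}$ and $(1-\rho^2)^{-1}$, both of order $\kappa/t^2$.

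(iii) For nonconvex stochastic problems with nonlinear constraints and the adaptive diminishing step sizes of [4], we prove almost-sure feasibility rates whose exponents do not depend on $\rho$ (Theorem 3). The iterates need not converge. For step sizes $a/k$ the exponent is $\min\{1,a\}$, whereas the Cauchy decrease condition cannot guarantee more than $2a/(\kappa+1)$ (Proposition 1).

(iv) With step sizes $1/(k+1)$, one CG iteration per normal step preserves the statistically optimal first-order expansion of the last iterate (Corollary 2).

The mechanism is that CG makes exactly as much first-order progress as an exact solve when progress is measured in a norm built from the minimax polynomial. The algorithm never computes this norm. For $t=1$, the underlying identity is a known property of Galerkin steps; see Brown and Saad [2]. Our extremal vectors adapt a construction of Greenbaum [7], and turning orthogonality relations into a sum of squares is in the spirit of [5].

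### 1.2 Notation

We write $\|\cdot\|$ for the $\ell_2$-norm, $\|h\|_W^2:=h^TWh$, and $J^\dagger:=J^T(JJ^T)^{-1}$. A subscript $k$ on a function means evaluation at $x_k$. For a vector sequence,

$$\operatorname{rms}(z_k):=\limsup_{K\to\infty}\Big(\frac1K\sum_{k<K}\|z_k\|^2\Big)^{1/2}.$$

Constants in $O(\cdot)$ and $o(\cdot)$ may depend on the run.

### 1.3 Organization

Section 2 describes the iteration and Section 3 analyzes it. Section 4 gives examples that establish sharpness, and Section 5 concludes.

## 2 Algorithm

We consider $x_{k+1}=x_k+\alpha_kd_k$ with $d_k=v_k+u_k$, under the same conditions on the problem as in [4].

**Assumption 1.** All iterates lie in an open convex set $\mathcal X$ on which $f$ and $c$ are continuously differentiable. On $\mathcal X$, the function $f$ is bounded below, $\nabla f$ is bounded and $L$-Lipschitz, $c$ is bounded, and $J$ is $\Gamma$-Lipschitz with $\Gamma\ge0$. For all $x\in\mathcal X$, the eigenvalues of $A(x):=J(x)J(x)^T$ lie in a compact set $\Sigma\subset(0,\infty)$.

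### 2.1 Computing a search direction

Fix an integer $t\ge1$. The direction $v_k$ results from $t_k\ge t$ CG iterations on $J_k^TJ_kv=-J_k^Tc_k$, started at zero. (If CG terminates sooner, then $v_k$ is the exact solution.) Equivalently, $v_k\in\operatorname{Range}(J_k^T)$ and $-J_kv_k$ is the orthogonal projection of $c_k$ onto

$$\mathcal S_k:=\operatorname{span}\{A_kc_k,A_k^2c_k,\dots,A_k^{t_k}c_k\}.$$

The case $t=1$ includes the Cauchy point and CG with any relative residual tolerance below one. Define

$$\rho:=\min\Big\{\max_{\lambda\in\Sigma}|\pi(\lambda)|:\ \pi\text{ a polynomial},\ \deg\pi\le t,\ \pi(0)=1\Big\},$$

and fix a minimizer $\pi$. With $\kappa:=\max\Sigma/\min\Sigma$, one has $\rho\le(\kappa-1)/(\kappa+1)$, with equality for $t=1$. For the analysis only, let

$$P(x):=\pi(A(x))\qquad\text{and}\qquad Q(x):=I-P(x).$$

The eigenvalues of $Q(x)$ lie in $[1-\rho,1+\rho]$.

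Given a gradient estimate $g_k$ and a symmetric matrix $H_k$, the direction $u_k$ and a multiplier $y_k$ are computed inexactly, with residuals

$$\begin{bmatrix}s_k\\ r_k\end{bmatrix}:=\begin{bmatrix}H_k&J_k^T\\ J_k&0\end{bmatrix}\begin{bmatrix}u_k\\ y_k\end{bmatrix}+\begin{bmatrix}g_k+H_kv_k\\0\end{bmatrix}. \tag{3}$$

Let $\{\mathcal F_k\}$ be a filtration such that $(x_k,v_k,H_k)$ is $\mathcal F_k$-measurable and all quantities of iteration $k$ are $\mathcal F_{k+1}$-measurable. Write $\mathbb E_k:=\mathbb E[\,\cdot\,|\mathcal F_k]$ and $\varepsilon_k:=g_k-\nabla f_k$.

**Assumption 2.** There are constants $M_g,M_4,M_H,\zeta>0$ such that, for all $k$,

$$\mathbb E_k[\varepsilon_k]=0,\qquad \mathbb E_k\|\varepsilon_k\|^2\le M_g,\qquad \mathbb E_k\|\varepsilon_k\|^4\le M_4,\qquad \|H_k\|\le M_H,$$

and $u^TH_ku\ge\zeta\|u\|^2$ for all $u\in\operatorname{Null}(J_k)$.

The fourth moment is not assumed in [4]. We use it to obtain almost-sure rates.

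### 2.2 Computing a step size

The only features of the termination tests and the step size rule that we need are the following.

**Assumption 3.** Let $\beta_k=(k+k_0)^{-p}$ with $p\in(\frac12,1]$ and $k_0\ge1$. There are constants $\kappa_r,\kappa_s,\theta\ge0$ and $a_{-1}>0$, and a positive $\mathcal F_{k+1}$-measurable $a_k\le a_{k-1}$ for each $k$, such that

$$\|r_k\|\le\kappa_r\beta_k,\qquad\|s_k\|\le\kappa_s\beta_k,\qquad a_k\beta_k\le\alpha_k\le\min\{a_k\beta_k+\theta\beta_k^2,\,1\}.$$

Let $a:=\lim_k a_k$, and let $E$ be the event $\{a>0\}$. On $E$, one has $\alpha_k/\beta_k\to a$ and $\sum\alpha_k=\infty$. For prescribed step sizes $\alpha_k=a\beta_k$, the event $E$ is certain.

SISQO with this $\{\beta_k\}$ satisfies Assumption 3, after one discards a deterministic number of initial iterations to ensure $\alpha_k\le1$. Its $a_k$ is a fixed multiple of its ratio parameter times $\tau_k/(\tau_kL+\Gamma)$, where $\tau_k$ is the merit parameter. Both parameters are nonincreasing, and [4] proves that the ratio parameter is bounded away from zero. Hence $E$ is the event that the merit parameter does not vanish, and it contains the event analyzed in [4].

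## 3 Analysis

Section 3.1 treats constant step sizes and does not use Assumptions 2 and 3. Section 3.2 develops tools for random, varying Jacobians, and Section 3.3 proves the almost-sure rates. All three rely on the following facts.

**Lemma 1.** *For all $k$, the vector $c_k+J_kv_k$ is orthogonal to $J_kv_k$ and to $Q_kc_k$. Consequently,*

$$c_k^TQ_kJ_kv_k=-\|c_k\|_{Q_k}^2,\qquad\|J_kv_k\|\le\|c_k\|,\qquad\|c_k+J_kv_k\|\le\rho\|c_k\|. \tag{4}$$

*Moreover, for $Q=Q(x)$ with $x\in\mathcal X$ and any $h\in\mathbb R^m$,*

$$\|Qh\|^2+(1-\rho^2)\|h\|^2\le2\|h\|_Q^2. \tag{5}$$

*Proof.* Since $\pi(0)=1$, both $J_kv_k$ and $Q_kc_k$ lie in $\mathcal S_k$, while $c_k+J_kv_k\perp\mathcal S_k$. This gives the first two relations in (4). The third holds because the distance from $c_k$ to $\mathcal S_k$ is at most $\|c_k-Q_kc_k\|=\|P_kc_k\|$. Inequality (5) restates $\|(I-Q)h\|^2\le\rho^2\|h\|^2$. ∎

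The first relation in (4) is the one that an exact direction, with $J_kv_k=-c_k$, would satisfy.

### 3.1 Constant step sizes

When $c$ is affine, we drop the subscripts on $J$, $A$, $P$, and $Q$, and we take $\Sigma$ to be the spectrum of $A$. We first construct the vectors that will attain our bounds.

**Lemma 2.** *Let $c$ be affine, $t_k=t$, and $|\eta|<\rho$. There is a nonempty set $\mathcal C_\eta\subset\mathbb R^m\setminus\{0\}$, invariant under $P$ and under nonzero scaling, such that $c_k\in\mathcal C_\eta$ implies*

$$c_k+(1-\eta)Jv_k=Pc_k\qquad\text{and}\qquad\|Pc_k\|=\rho\|c_k\|.$$

*Proof.* Let $\Sigma_*:=\{\lambda\in\Sigma:|\pi(\lambda)|=\rho\}$. The optimality condition for the finite minimax problem that defines $\pi$ gives weights $\nu_\lambda\ge0$, summing to one, with

$$\sum_{\lambda\in\Sigma_*}\nu_\lambda\operatorname{sign}(\pi(\lambda))\,\lambda^j=0\qquad(j=1,\dots,t).$$

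Choose a unit eigenvector $\phi_\lambda$ of $A$ for each $\lambda\in\Sigma_*$. Let $\mathcal C_\eta$ consist of the nonzero multiples of

$$\sum_{\lambda\in\Sigma_*}\pm\Big(\frac{\nu_\lambda}{|\pi(\lambda)-\eta|}\Big)^{1/2}\phi_\lambda,$$

over all choices of signs. The invariance and the norm identity are immediate.

On $\Sigma_*$, the numbers $\pi(\lambda)-\eta$ and $\pi(\lambda)$ have the same sign. Hence $c_k^T(P-\eta I)A^jc_k=0$ for $j=1,\dots,t$. Thus $c_k-Qc_k/(1-\eta)=(P-\eta I)c_k/(1-\eta)$ is orthogonal to $\mathcal S_k$. Since $Qc_k\in\mathcal S_k$, it follows that $-Jv_k=Qc_k/(1-\eta)$, as claimed. ∎

We can now identify the exact linear rate.

**Theorem 1.** *Let $c$ be affine, and let $r_k=0$ and $\alpha_k=\alpha\in(0,2)$ for all $k$. Set $\eta:=1-\alpha$ and $\gamma:=\max\{|\eta|,\rho\}$. Then, for all $k\ge1$,*

$$\|c_k\|\le\sqrt{\mathrm e\,(2k+1)}\ \gamma^k\|c_0\|.$$

*If $|\eta|\ne\rho$, then the prefactor can be replaced by the constant $\sqrt{(|\eta|+\rho)/\big||\eta|-\rho\big|}$. If $t_k=t$ for all $k$, then some $c_0\ne0$ gives $\|c_k\|=\gamma^k\|c_0\|$ for all $k$.*

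*Proof.* Write $c=c_k$ and $c_+=c_{k+1}$. Then $c_+-\eta c=\alpha(c+Jv_k)$ and $c_+-Pc=Qc+\alpha Jv_k$. By Lemma 1,

$$(c_+-\eta c)^T(c_+-Pc)=0. \tag{6}$$

For $\sigma\ge\gamma$, define the positive semidefinite matrices

$$W:=\sigma^2I-\eta P\qquad\text{and}\qquad M_\pm:=\tfrac12(\sigma\pm\eta)(\sigma I\pm P).$$

We claim that

$$\sigma^2\|c\|_W^2-\|c_+\|_W^2+2\sigma^2(c_+-\eta c)^T(c_+-Pc)=\|c_+-\sigma c\|_{M_+}^2+\|c_++\sigma c\|_{M_-}^2.$$

Indeed, since $M_++M_-=\sigma^2I+\eta P$ and $M_+-M_-=\sigma(\eta I+P)$, both sides expand to

$$c_+^T(\sigma^2I+\eta P)c_++\sigma^2c^T(\sigma^2I+\eta P)c-2\sigma^2c_+^T(\eta I+P)c.$$

Together with (6), this gives $\|c_+\|_W\le\sigma\|c\|_W$. The eigenvalues of $W$ lie within $|\eta|\rho$ of $\sigma^2$. Hence, whenever $\sigma^2>|\eta|\rho$,

$$\|c_k\|^2\le\frac{\sigma^2+|\eta|\rho}{\sigma^2-|\eta|\rho}\,\sigma^{2k}\|c_0\|^2.$$

If $\gamma>0$, then choosing $\sigma^2=(1+1/k)\gamma^2$ and using $|\eta|\rho\le\gamma^2$ gives the first bound. Choosing $\sigma=\gamma$ gives the second. If $\gamma=0$, then $c_k=0$ for $k\ge1$ by (4).

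For the last claim, suppose first that $|\eta|\ge\rho$. Taking $c_0$ to be an eigenvector of $A$ gives $c_k=\eta^kc_0$. If instead $|\eta|<\rho$, then taking $c_0\in\mathcal C_\eta$ gives $c_k=P^kc_0$ by Lemma 2. ∎

Next we measure how much infeasibility the tangential residuals can sustain.

**Theorem 2.** *Let $c$ be affine and $\alpha_k=\alpha\in(0,1]$ for all $k$. Then, for any residual sequence,*

$$\operatorname{rms}(c_k)\le G\operatorname{rms}(r_k),\qquad\text{where}\quad G:=\frac1{\sqrt{1-\rho^2}}+\frac{2\alpha}{1-\rho}.$$

*If $t_k=t$ for all $k$, then there are $c_0$ and bounded $\{r_k\}$ with*

$$\operatorname{rms}(c_k)=\max\Big\{\frac1{\sqrt{1-\rho^2}},\frac\alpha{1-\rho}\Big\}\operatorname{rms}(r_k)>0.$$

*Proof.* Let $\hat c_k:=c_k+\alpha Jv_k$, so that $c_{k+1}=\hat c_k+\alpha r_k$. By Lemma 1 and $Q\preceq2I$,

$$\|\hat c_k\|^2=\|c_k\|^2-\alpha(2-\alpha)\|Jv_k\|^2,\qquad\|\hat c_k\|_Q^2\le(1-2\alpha)\|c_k\|_Q^2+2\alpha^2\|Jv_k\|^2.$$

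With $S:=Q+2\alpha I$, these combine to give

$$2\alpha\|c_k\|_Q^2\le\|c_k\|_S^2-\|\hat c_k\|_S^2. \tag{7}$$

Also, $\|c_{k+1}\|_S^2-\|\hat c_k\|_S^2\le2\alpha r_k^TSc_{k+1}$. Define

$$X^2:=\sum_{k=1}^K\|c_k\|^2,\quad Y:=\sum_{k=1}^K\|c_k\|_Q^2,\quad N^2:=\sum_{k=1}^K\|Qc_k\|^2,\quad R^2:=\sum_{k=0}^{K-1}\|r_k\|^2,$$

and suppose that $X>0$. Summing (7) over $k=0,\dots,K$ and applying the Cauchy–Schwarz inequality yields

$$Y\le\frac{\|c_0\|_S^2}{2\alpha}+R\,(N+2\alpha X). \tag{8}$$

By (5) and the arithmetic-geometric mean inequality, $NX\le Y/\sqrt{1-\rho^2}$. Moreover, $X^2\le Y/(1-\rho)$. Hence $N+2\alpha X\le GY/X$. Multiplying (8) by $X/Y$ now gives $X\le GR+C^2/X$, where $C^2:=\|c_0\|_S^2/(2\alpha(1-\rho))$. Therefore $X\le GR+C$. Dividing by $\sqrt K$ proves the upper bound.

For the lower bound, take $c_0\in\mathcal C_0$ (or any $c_0\ne0$ if $\rho=0$) and $r_k=-Jv_k$. Then $c_k=c_0$ and $\|r_k\|^2=(1-\rho^2)\|c_0\|^2$, which attains the first term of the maximum. If the second term is larger, then $\eta:=1-\alpha\in[0,\rho)$. In that case take $c_0\in\mathcal C_\eta$ and $r_k=\frac{1-\rho}{\alpha\rho}Pc_k$. Then $c_{k+1}=Pc_k/\rho$, so $\|c_k\|=\|c_0\|$ and $\|r_k\|=(1-\rho)\|c_0\|/\alpha$. ∎

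The upper bound extends to nonlinear constraints whenever the steps tend to zero. This covers two-step-size schemes of the kind in [11] when they use CG normal directions, a constant normal step size, and an inactive trust region.

**Corollary 1.** *Suppose that $c_{k+1}=c_k+\alpha(J_kv_k+e_k)$ with $\alpha\in(0,1]$, and that $\|J_{k+1}-J_k\|\to0$. If $\ell_k>0$ and $\ell_{k+1}/\ell_k\to1$, then $\operatorname{rms}(c_k/\ell_k)\le G\operatorname{rms}(e_k/\ell_k)$.*

*Proof.* Let $S_k:=Q_k+2\alpha I$, $h_k:=c_k/\ell_k$, and $\hat h_k:=(c_k+\alpha J_kv_k)/\ell_{k+1}$. Since $\|S_{k+1}-S_k\|\to0$, inequality (7) gives

$$2\alpha\|h_k\|_{Q_k}^2\le\|h_k\|_{S_k}^2-\|\hat h_k\|_{S_{k+1}}^2+o(1)\|h_k\|^2.$$

Repeat the preceding proof with $(h_k,\hat h_k,e_k/\ell_{k+1})$ in place of $(c_k,\hat c_k,r_k)$. For any $\delta\in(0,1)$, the new terms add at most $\delta Y+O(1)$ to the right-hand side of (8). Hence $(1-\delta)X\le GR+O(1)$, and the claim follows. ∎

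### 3.2 General results

Assumptions 1–3 hold for the rest of Section 3. We call a sequence $\{b_k\}$ *negligible* if $\sum\alpha_kb_k$ converges. The next lemma handles the dependence of $\alpha_k$ on $g_k$ and records a standard averaging fact.

**Lemma 3.**

*(a) Let $\mu_k$ be $\mathcal F_{k+1}$-measurable, with $\mathbb E_k[\mu_k]=0$ and $\mathbb E_k\|\mu_k\|^2$ bounded by a deterministic constant. Then, almost surely, $\sum\beta_k^2\|\mu_k\|^2<\infty$ and $\{\mu_k\}$ is negligible.*

*(b) In a run in $E$, let $z_{k+1}=(1-\lambda\alpha_k)z_k+\alpha_k(b_k+b_k')$, where $\lambda\in(0,1]$ and $\{b_k\}$ is negligible. Then $\limsup\|z_k\|\le\lambda^{-1}\limsup\|b_k'\|$. The same holds for nonnegative scalars $z_k$ that satisfy the recursion with "$\le$" for all large $k$.*

*Proof.* (a) The first series has finite expectation. In particular, $\beta_k\|\mu_k\|\to0$ almost surely. The martingale $\sum a_{k-1}\beta_k\mu_k$ is bounded in $L^2$, so it converges. Finally,

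$$|\alpha_k-a_{k-1}\beta_k|\,\|\mu_k\|\le(a_{k-1}-a_k)\beta_k\|\mu_k\|+\theta\beta_k^2(1+\|\mu_k\|^2),$$

and the right-hand side is summable.

(b) Let $T_k:=\sum_{j\ge k}\alpha_jb_j$, which tends to zero. Then

$$z_{k+1}+T_{k+1}=(1-\lambda\alpha_k)(z_k+T_k)+\lambda\alpha_k(\lambda^{-1}b_k'+T_k).$$

This is a convex combination, and $\sum\alpha_k=\infty$, so the bound follows. The scalar version follows by comparison with the solution of the equality. ∎

Let the columns of $Z_k$ be an orthonormal basis of $\operatorname{Null}(J_k)$, and let $B_k:=Z_k(Z_k^TH_kZ_k)^{-1}Z_k^T$. This matrix is $\mathcal F_k$-measurable and satisfies $0\preceq B_k\preceq\zeta^{-1}I$. Solving (3) gives $d_k=\bar d_k-B_k\varepsilon_k$, where

$$\bar d_k:=(I-B_kH_k)(v_k+J_k^\dagger r_k)-B_k(\nabla f_k-s_k)=-B_k\nabla f_k+O(\|c_k\|+\beta_k). \tag{9}$$

In particular, $\{\bar d_k\}$ is bounded. By the Lipschitz continuity of $J$, we may write

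$$c_{k+1}=c_k+\alpha_k(J_kv_k+\beta_kw_k),\qquad\text{where}\quad\|w_k\|\le\kappa_r+\frac{\Gamma\alpha_k}{2\beta_k}\|d_k\|^2. \tag{10}$$

The crude estimate (1) is enough to show that $\bar d_k$ is small on average.

**Lemma 4.** *Almost surely, $\sum\alpha_k(\|c_k\|+\|\bar d_k\|^2)<\infty$.*

*Proof.* Since $\alpha_k=O(\beta_k)$, Lemma 3(a) gives $\sum\alpha_k^2\|d_k\|^2<\infty$. Hence $\sum\alpha_k\beta_k\|w_k\|<\infty$. By (4) and (10),

$$\|c_{k+1}\|\le(1-(1-\rho)\alpha_k)\|c_k\|+\alpha_k\beta_k\|w_k\|,$$

so $\sum\alpha_k\|c_k\|<\infty$. Next, (9) and $B_k\succeq\zeta B_k^2$ give

$$f_{k+1}\le f_k-\zeta\alpha_k\|B_k\nabla f_k\|^2-\alpha_k\nabla f_k^TB_k\varepsilon_k+O(\alpha_k\|c_k\|+\alpha_k\beta_k+\alpha_k^2\|d_k\|^2).$$

The last term is summable, and $\{\nabla f_k^TB_k\varepsilon_k\}$ is negligible by Lemma 3(a). Since $f$ is bounded below, $\sum\alpha_k\|B_k\nabla f_k\|^2<\infty$. The result follows from (9) and the boundedness of $c$. ∎

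We next show that the average size of $w_k$ is at most

$$\bar w:=\kappa_r+\frac{a\Gamma M_g}{2\zeta^2}.$$

The first term comes from the tangential residual. The second comes from noise acting through the curvature of the constraints.

**Lemma 5.** *The following holds almost surely on $E$. One has $\alpha_k\|w_k\|\to0$, and for each $\delta>0$ there is a negligible sequence $\{b_k\}$ such that*

$$\|w_k\|\le\bar w+\delta+b_k\qquad\text{for all large }k.$$

*Moreover, given $\mathcal F_k$-measurable $\psi_k\ge0$, the sequence $\{\psi_kb_k\}$ is negligible for almost every run in $E$ in which $\{\psi_k\}$ is bounded.*

*Proof.* By the fourth moment bound, Lemma 3(a) applies to $\mu_k:=\|B_k\varepsilon_k\|^2-\mathbb E_k\|B_k\varepsilon_k\|^2$. For any $\delta'>0$,

$$\|d_k\|^2\le(1+\delta')(\zeta^{-2}M_g+\mu_k)+(1+1/\delta')\|\bar d_k\|^2.$$

Since $\beta_k\mu_k\to0$, (10) gives $\alpha_k\|w_k\|\to0$. Also, $\alpha_k/\beta_k\le a+\delta'$ for large $k$. For sufficiently small $\delta'$, the asserted inequality therefore holds with $b_k=C\mu_k+C'\|\bar d_k\|^2$, where $C$ and $C'$ do not depend on $k$. This sequence is negligible by Lemmas 3(a) and 4. For the last claim, apply Lemma 3(a) to $\min\{\psi_k,j\}\mu_k$ for every integer $j\ge1$, and use Lemma 4 again. ∎

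It remains to carry (4) over to varying Jacobians. The norms $\|\cdot\|_{Q_k}$ are not suitable, because the noise can keep $\|Q_{k+1}-Q_k\|$ of order $\alpha_k$, which is as large as the contraction we seek. We instead evaluate $Q$ along a smoothed path. Define

$$\bar x_0:=x_0,\qquad\bar x_{k+1}:=(1-\alpha_k)\bar x_k+\alpha_kx_k,\qquad\bar Q_k:=Q(\bar x_k).$$

Then $\bar x_k$ is $\mathcal F_k$-measurable, and it lies in $\mathcal X$ by convexity.

**Lemma 6.** *Almost surely on $E$, one has $\|\bar Q_{k+1}-\bar Q_k\|=o(\alpha_k)$ and*

$$\|c_k+\alpha_kJ_kv_k\|_{\bar Q_{k+1}}\le(1-\alpha_k+o(\alpha_k))\,\|c_k\|_{\bar Q_k}.$$

*Proof.* The difference $z_k:=x_k-\bar x_k$ satisfies $z_{k+1}=(1-\alpha_k)z_k+\alpha_kd_k$. For $\delta>0$, write

$$d_k=\bar d_k\mathbf 1_{\{\|\bar d_k\|\le\delta\}}+\big(\bar d_k\mathbf 1_{\{\|\bar d_k\|>\delta\}}-B_k\varepsilon_k\big).$$

Since $\|\bar d_k\|\mathbf 1_{\{\|\bar d_k\|>\delta\}}\le\|\bar d_k\|^2/\delta$, the term in parentheses is negligible by Lemmas 3(a) and 4. Lemma 3(b) gives $\limsup\|z_k\|\le\delta$. Hence $z_k\to0$.

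The map $Q$ is Lipschitz on $\mathcal X$, because $J$ is bounded and Lipschitz. Therefore

$$\|\bar Q_k-Q_k\|=O(\|z_k\|)=o(1)\qquad\text{and}\qquad\|\bar Q_{k+1}-\bar Q_k\|=O(\alpha_k\|z_k\|)=o(\alpha_k).$$

Using these estimates, (4), and $\bar Q_k\succeq(1-\rho)I$, we obtain

$$\|c_k+\alpha_kJ_kv_k\|_{\bar Q_{k+1}}^2=\|c_k\|_{\bar Q_k}^2+2\alpha_kc_k^TQ_kJ_kv_k+o(\alpha_k)\|c_k\|^2=(1-2\alpha_k+o(\alpha_k))\|c_k\|_{\bar Q_k}^2.$$

Taking square roots completes the proof. ∎

### 3.3 Convergence analysis

We now prove the main result. Exact normal directions correspond to $Q=I$ and $\rho=0$. The theorem therefore shows that truncation changes the constants in the guarantees but not their exponents.

**Theorem 3.** *The following statements hold almost surely on $E$.*

*(i) If $p<1$, then*

$$\limsup_{k\to\infty}\frac{\|c_k\|}{\beta_k}\le\sqrt{\frac{1+\rho}{1-\rho}}\ \bar w\qquad\text{and}\qquad\limsup_{K\to\infty}\frac{\sum_{k<K}\beta_k\,(\|c_k\|/\beta_k)^2}{\sum_{k<K}\beta_k}\le\frac{\bar w^2}{1-\rho^2}.$$

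*(ii) If $p=1$ and $a>1$, then*

$$\limsup_{k\to\infty}k\|c_k\|\le\frac a{a-1}\sqrt{\frac{1+\rho}{1-\rho}}\ \bar w.$$

*(iii) If $p=1$ and $a\le1$, then $\|c_k\|=o(k^{-q})$ for every $q<a$.*

*Proof.* For $q\in(0,p]$, let $U_k:=(k+k_0)^q\|c_k\|_{\bar Q_k}$. Set $\nu:=0$ if $p<1$ and $\nu:=q/a$ if $p=1$. Then $(1+\frac1{k+k_0})^q=1+(\nu+o(1))\alpha_k$. By (10) and Lemma 6,

$$U_{k+1}\le\big(1-(1-\nu-o(1))\alpha_k\big)U_k+(1+o(1))\sqrt{1+\rho}\,(k+k_0)^{q-p}\alpha_k\|w_k\|.$$

Suppose that $\nu<1$, and apply Lemmas 5 and 3(b) with any $\lambda\in(0,1-\nu)$.

If $q=p$, then letting $\lambda\uparrow1-\nu$ and $\delta\downarrow0$ gives $\limsup U_k\le\sqrt{1+\rho}\,\bar w/(1-\nu)$. Since $\bar Q_k\succeq(1-\rho)I$, this proves (ii) and the first bound in (i). If $q<p$, then $(k+k_0)^{q-p}$ is eventually below any positive constant, so $U_k\to0$. This proves (iii).

For the second bound in (i), take $q=p<1$. We have just shown that $h_k:=c_k/\beta_k$ is bounded. Let $\hat h_k:=(c_k+\alpha_kJ_kv_k)/\beta_k$ and $\psi_k:=\|\bar Q_kh_k\|$. Then

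$$h_{k+1}=(1+o(\alpha_k))(\hat h_k+\alpha_kw_k)\qquad\text{and}\qquad\|\bar Q_{k+1}\hat h_k\|=\psi_k+o(1).$$

Expanding $U_{k+1}^2=\|h_{k+1}\|_{\bar Q_{k+1}}^2$, and using Lemma 6 and $\alpha_k\|w_k\|\to0$, gives

$$U_{k+1}^2\le(1-2\alpha_k)U_k^2+2\alpha_k\psi_k\|w_k\|+o(\alpha_k)(1+\|w_k\|).$$

By Lemma 5 and (5), for large $k$,

$$2\psi_k\|w_k\|\le\psi_k^2+(\bar w+\delta)^2+2\psi_kb_k\le2U_k^2-(1-\rho^2)\|h_k\|^2+(\bar w+\delta)^2+2\psi_kb_k.$$

Combining the last two displays yields

$$(1-\rho^2)\alpha_k\|h_k\|^2\le U_k^2-U_{k+1}^2+\alpha_k(\bar w+\delta)^2+2\alpha_k\psi_kb_k+o(\alpha_k)(1+\|w_k\|).$$

The sequence $\{\psi_k\}$ is adapted and bounded, so $\sum\alpha_k\psi_kb_k$ converges by Lemma 5. The same lemma gives $\sum_{k<K}\alpha_k\|w_k\|=O(\sum_{k<K}\alpha_k)$. Now sum the inequality, divide by $\sum_{k<K}\alpha_k$, and let $K\to\infty$ and then $\delta\downarrow0$. This proves the bound with weights $\alpha_k$. They may be replaced by $\beta_k$ because $\alpha_k/\beta_k\to a>0$. ∎

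The exponent matters most for the step size $1/(k+1)$, with which exact stochastic SQO is statistically efficient [10]. Part (iii) shows that truncating the normal step preserves this property.

**Corollary 2.** *Let $\alpha_k=\beta_k=1/(k+1)$. Let $(x_*,y_*)$ be a first-order stationary point with $x_*\in\mathcal X$, near which $f$ and $c$ have Lipschitz second derivatives. Suppose that the Hessian $H_*$ of the Lagrangian at this point is positive definite on $\operatorname{Null}(J(x_*))$, and define $B_*$ from $(H_*,J(x_*))$ as above. Fix $\delta\in(0,\frac14]$. Then, almost surely on the event that $x_k\to x_*$ and $\|H_k-H_*\|=O(\|x_k-x_*\|+k^{-\delta})$,*

$$x_k-x_*=-\frac1k\,B_*\sum_{j<k}\varepsilon_j+o(k^{-1/2}).$$

*Proof.* Let $\Delta_k:=x_k-x_*$. Since $B_kJ_k^T=0$,

$$B_k\nabla f_k=B_k(\nabla f_k+J_k^Ty_*)=B_kH_k\Delta_k+O(\|\Delta_k\|^2+k^{-\delta}\|\Delta_k\|).$$

Since $I-B_kH_k$ vanishes on $\operatorname{Null}(J_k)$,

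$$(I-B_kH_k)\Delta_k=(I-B_kH_k)J_k^\dagger J_k\Delta_k=O(\|c_k\|+\|\Delta_k\|^2).$$

Theorem 3(iii) gives $\|c_k\|=o(k^{-3/4})$. Hence (9) yields $d_k=-\Delta_k-B_k\varepsilon_k+\chi_k$, where

$$\chi_k=O(\|\Delta_k\|^2+k^{-\delta}\|\Delta_k\|+k^{-3/4}).$$

As $(k+1)\Delta_{k+1}=(k+1)\Delta_k+d_k$, telescoping gives

$$k\Delta_k=-\sum_{j<k}B_j\varepsilon_j+\sum_{j<k}\chi_j. \tag{11}$$

By martingale convergence and Kronecker's lemma, the first sum is $o(k^{(1+\delta)/2})$. Since $\Delta_k\to0$, there is therefore a $C$ such that

$$k\|\Delta_k\|\le Ck^{(1+\delta)/2}+\frac14\sum_{j=1}^{k-1}\|\Delta_j\|\qquad\text{for all }k\ge1.$$

Induction gives $\|\Delta_k\|\le2Ck^{(\delta-1)/2}$. Thus $\chi_k=O(k^{-(1+\delta)/2})$, and the second sum in (11) is $o(\sqrt k)$.

Finally, $B_k$ is the leading block of the inverse of the matrix in (3), so $\|B_k-B_*\|=O(k^{-\delta})$. On the stated event, the martingale $\sum_{j\ge1}j^{-1/2}(B_j-B_*)\varepsilon_j$ has finite predictable quadratic variation, so it converges almost surely there. Kronecker's lemma gives $\sum_{j<k}(B_j-B_*)\varepsilon_j=o(\sqrt k)$. Substituting into (11) completes the proof. ∎

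In particular, suppose that the event in Corollary 2 has probability one and that $k^{-1/2}\sum_{j<k}\varepsilon_j$ converges in distribution to $\mathcal N(0,V)$. Then $\sqrt k(x_k-x_*)$ converges in distribution to $\mathcal N(0,B_*VB_*)$. For independent sampling, this is the optimal covariance identified by Duchi and Ruan [6].

## 4 Worst-Case Examples

We now show that the constant in Theorem 3 is sharp, and that the theorem cannot be deduced from the size of the normal residual.

Let $f\equiv0$ and $c(x)=Jx$, where $J=[D\ \ 0]\in\mathbb R^{m\times(m+1)}$ and $D$ is any nonsingular matrix for which $\rho>0$. Let $H_k=I$, and let $g_k=\pm(0,\dots,0,1)^T$ with independent fair signs. Let $\alpha_k=a\beta_k$ and $\kappa_r>0$. Here $\Gamma=0$, so $\bar w=\kappa_r$. Any prescribed $r_k$ is realized, with $s_k=0$, by $u_k=J^\dagger r_k-g_k$ and a suitable $y_k$.

**Proposition 1.** *For all sufficiently large $k_0$, this problem has the following runs, each of which satisfies Assumptions 1–3.*

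*(a) With $p<1$ and CG directions with $t_k=t$, there is a run with $\|c_k\|=\bar w\beta_k/\sqrt{1-\rho^2}$ for all $k$.*

*(b) Replace the CG direction by $v_k=-(1-\rho)J^\dagger c_k$. For $p<1$, there is a run with $\|c_k\|=\bar w\beta_k/(1-\rho)$ for all $k$. For $p=1$, there is a run with $r_k=0$ and $\|c_k\|=\Theta(k^{-a(1-\rho)})$. In both runs, $\|c_k+Jv_k\|$ always equals the residual norm of $t$ CG iterations at $x_k$.*

*Proof.* In each run $\{c_k\}$ will be bounded, so we can take $\mathcal X=\{x:\|Jx\|<C\}$ for large $C$. For $p<1$, let $\delta_k:=(\beta_k-\beta_{k+1})/(a\beta_k^2)$. For large $k_0$, one has $0<\delta_k\le k_0^{p-1}/a\le1-\rho$.

(a) Choose $h\in\mathcal C_0$ with $\|h\|=\kappa_r/\sqrt{1-\rho^2}$, and let $c_0=\beta_0h$. If $c_k=\beta_kh$, then Lemmas 1 and 2 give $Jv_k=-\beta_kQh$ and $\|Qh\|^2=h^TQh=\kappa_r^2$. The choice $r_k=\beta_k(Qh-\delta_kh)$ gives $c_{k+1}=\beta_{k+1}h$. It is admissible because

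$$\|r_k\|^2=\kappa_r^2\beta_k^2\Big(1-2\delta_k+\frac{\delta_k^2}{1-\rho^2}\Big)\le\kappa_r^2\beta_k^2.$$

(b) For $p<1$, choose $h\in\mathcal C_0$ with $\|h\|=\kappa_r/(1-\rho)$. Let $c_0=\beta_0h$ and $r_k=\beta_k(1-\rho-\delta_k)h$. Again $c_k=\beta_kh$ and $\|r_k\|\le\kappa_r\beta_k$. For $p=1$, take $c_0\in\mathcal C_0$ and $r_k=0$. Then

$$c_k=\prod_{j<k}\Big(1-\frac{a(1-\rho)}{j+k_0}\Big)c_0,$$

which has the stated order. In both cases $c_k\in\mathcal C_0$, so $t$ CG iterations leave the residual norm $\rho\|c_k\|$, as does $v_k$. ∎

By part (a), the mean-square constant in Theorem 3(i) cannot be improved, and the pointwise constant is within a factor $1+\rho<2$ of the best possible. The directions in part (b) satisfy the Cauchy decrease condition of [4] in its strongest form. For $t=1$, they converge only as $k^{-2a/(\kappa+1)}$, while the Cauchy point itself has exponent at least $\min\{1,a\}$.

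## 5 Conclusion

We have shown that truncating and damping a CG normal step do not compound. With a constant step size and affine constraints, the slower of the two effects alone sets the rate. With the diminishing step sizes of stochastic SQO, truncation leaves the feasibility exponent unchanged, and its cost in the constant is at most of order $\sqrt\kappa$ instead of $\kappa$. This behavior comes from the orthogonality of the CG residual, which a Cauchy decrease condition does not record.

The results have three limitations. The tangential systems must still be solved to accuracy $O(\beta_k)$. Theorem 3 is asymptotic, and the length of its transient may depend on $\kappa$. Finally, we have not treated nonlinear constraints with a constant $\beta_k$, for which the Jacobian keeps fluctuating.
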